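# A short proof of strong consistency for deconvolution from panel data

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Neumann's (2007) consistency theorems for minimum distance deconvolution from two or more replicated measurements with i.i.d. errors of unknown distribution. If the characteristic function of the errors vanishes on no open interval, the signal and error distributions are estimated strongly consistently up to a location shift. The shift disappears if the errors have unique median zero or mean zero and the estimator is constrained accordingly. The proof is direct and uses no prior identifiability result, no subsequences and no uniform integrability. It also removes the original condition on the signal in the case of two replications.

## 1. Introduction

In a deconvolution problem one seeks the distribution of a variable that is observed only after independent noise has been added. The classical theory treats the noise distribution as given; see Carroll and Hall [2] and Fan [6]. This knowledge can often be replaced by replicated measurements,

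$$Y_{ij}=X_i+\varepsilon_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,N. \tag{1.1}$$

Kotlarski [13] showed that two measurements determine the distributions of signal and noise up to location when the characteristic functions have no zeros. Estimators were constructed by Horowitz and Markatou [9] for symmetric errors, by Li and Vuong [14] and Comte and Kappus [3] for nonvanishing characteristic functions, and by Hall and Yao [8] under moment and continuity conditions.

Neumann [16] proved strong consistency of minimum distance estimators under a much weaker condition on the zeros. He first establishes identifiability, by solving Cauchy's functional equation near the origin and extending the solution with two different iterations for $N=2$ and $N\ge3$. Consistency then follows by vague convergence and Helly's selection theorem. Errors with mean zero require a further argument, based on uniform integrability and a symmetrization inequality for truncated moments.

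Later work admits zeros under other hypotheses, often with differently distributed errors. Evdokimov and White [5] assume first moments and restrict either the type of the zeros or the tails of an error; see also Gaillac and Gautier [7]. Capitao-Miniconi, Gassiat and Lehéricy [1] assume a light-tailed signal, and Luo [15] imposes conditions on the tails or support of the errors. We know of no proof of Neumann's theorems in their full generality other than the original one.

Here we prove these theorems by showing directly that the fitted characteristic functions converge. The ratio $u_n$ of the fitted to the true error characteristic function satisfies $u_n(s)u_n(t)/u_n(s+t)\to1$, wherever it is defined, on an entire strip $|s+t|\le a$. After a shift, this one relation gives $u_n\to1$ near the origin and then carries the convergence along the real line. For errors with mean zero, the shift is controlled by Fatou's lemma applied to an explicit function.

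Several ingredients have precedents. The estimators and the elementary bound (3.4) come from [16], and the passage to ratios goes back to [13]. Evdokimov [4] and Evdokimov and White [5] avoid conditions on the zeros for the signal by differentiating at the line $s+t=0$. Our strip is a finite-difference version of that idea, and a similar stepwise recovery of a phase is used in imaging by Knox and Thompson [12]. Estimate (3.3) is an easy case of the stability of Cauchy's equation, due to Hyers [10] and, on intervals, to Skof [17].

## 2. Assumptions and main results

We observe (1.1) with $N\ge2$ fixed. All $X_i$ and $\varepsilon_{ij}$ are independent, with distributions $P_X$ and $P_\varepsilon$ and characteristic functions $\varphi_X$ and $\varphi_\varepsilon$. The vectors $Z_i=(Y_{i1},\dots,Y_{iN})$ have distribution $P_Z$ and characteristic function

$$\varphi_Z(\omega)=\varphi_X(\omega_1+\dots+\omega_N)\,\varphi_\varepsilon(\omega_1)\cdots\varphi_\varepsilon(\omega_N).$$

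Our only condition on zeros is the following.

**(A1′)** The set $U=\{t:\varphi_\varepsilon(t)\ne0\}$ is dense in $\mathbb R$.

Assumption (A1) of [16] asks for a dense set of points $t$ such that, for all integers $k\ge0$, $(\varphi_X\varphi_\varepsilon)(2^{-k}t)\neq0$ if $N=2$, and $\varphi_\varepsilon((N-1)^{-k}t)\ne0$ if $N\ge3$. Taking $k=0$ shows that (A1) implies (A1′).

The main step is the following deterministic statement.

**Lemma 2.1.** *Assume (A1′). Let $f_n,g_n$ be characteristic functions such that*

$$f_n(s+t)g_n(s)g_n(t)\longrightarrow\varphi_X(s+t)\varphi_\varepsilon(s)\varphi_\varepsilon(t)\qquad\forall s,t\in\mathbb R. \tag{2.1}$$

*Then there are real numbers $c_n$ such that, for all $t\in\mathbb R$,*

$$e^{-ic_nt}f_n(t)\to\varphi_X(t)\qquad\text{and}\qquad e^{ic_nt}g_n(t)\to\varphi_\varepsilon(t).$$

We now recall the estimators of [16]. Let

$$\widehat\varphi_{Z,n}(\omega)=\frac1n\sum_{l=1}^n\frac1{N!}\sum_{\pi}\exp\Big(i\sum_{j=1}^N\omega_jY_{l,\pi(j)}\Big),$$

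where $\pi$ runs over the permutations of $\{1,\dots,N\}$. Fix a continuous, strictly positive probability density $K$ on $\mathbb R^N$ and positive numbers $\delta_n\to0$, and put

$$\rho(f,g;\psi)=\int_{\mathbb R^N}\big|f(\omega_1+\dots+\omega_N)g(\omega_1)\cdots g(\omega_N)-\psi(\omega)\big|\,K(\omega)\,d\omega .$$

Write $\Phi$ for the set of all characteristic functions on $\mathbb R$. Given a class $\Psi_n\subseteq\Phi$, the estimators $\widehat P_{X,n}$ and $\widehat P_{\varepsilon,n}$ are any distributions with characteristic functions $\widehat\varphi_{X,n}\in\Phi$ and $\widehat\varphi_{\varepsilon,n}\in\Psi_n$ such that

$$\rho(\widehat\varphi_{X,n},\widehat\varphi_{\varepsilon,n};\widehat\varphi_{Z,n})\le\inf_{f\in\Phi,\;g\in\Psi_n}\rho(f,g;\widehat\varphi_{Z,n})+\delta_n. \tag{2.2}$$

They need not satisfy (A1′). Let $\widehat P_{Z,n}$ be the distribution of $Z_1$ in the fitted model. We write $\Rightarrow$ for weak convergence and $d$ for the Lévy metric, which metrizes it on $\mathbb R$. The estimation error up to location is

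$$\Delta_n=\inf_{c\in\mathbb R}\big\{d(\widehat P_{X,n},P_{X+c})+d(\widehat P_{\varepsilon,n},P_{\varepsilon-c})\big\}.$$

**Theorem 2.1.** *Let the estimators satisfy (2.2) with $\Psi_n=\Phi$.*

(i) *Almost surely, $\widehat P_{Z,n}\Rightarrow P_Z$.*

(ii) *Under (A1′), $\Delta_n\to0$ almost surely.*

To fix the location, the errors are centered.

**(A2)** One of the following holds:

(i) $0$ is the unique median of $P_\varepsilon$, that is, $P_\varepsilon((-\infty,-r])<\frac12$ and $P_\varepsilon([r,\infty))<\frac12$ for all $r>0$;

(ii) $E|\varepsilon_{11}|<\infty$ and $E\varepsilon_{11}=0$.

In case (i) the fit is restricted to the class $\Phi^{(i)}$ of characteristic functions of distributions having $0$ as a median, not necessarily the only one. In case (ii) let

$$\mu=E|\varepsilon_{11}-\varepsilon_{12}|,\qquad \widehat\mu_n=\frac1n\sum_{l=1}^n\binom N2^{-1}\sum_{j<k}|Y_{lj}-Y_{lk}|.$$

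The fit is then restricted to the class $\Phi_n^{(ii)}$ of characteristic functions of integrable variables $\eta$ with $E\eta=0$ and $E|\eta-\eta'|\le\widehat\mu_n$. Here and below a prime denotes an independent copy.

**Theorem 2.2.** *Assume (A1′) and (A2). Let the estimators satisfy (2.2) with $\Psi_n=\Phi^{(i)}$ under (A2)(i), or with $\Psi_n=\Phi_n^{(ii)}$ under (A2)(ii). Then, almost surely,*

$$d(\widehat P_{X,n},P_X)\to0\qquad\text{and}\qquad d(\widehat P_{\varepsilon,n},P_\varepsilon)\to0 .$$

**Remark 1.** (i) *Strength of the results.* These are Theorems 2.1 and 2.2 of [16], for the same estimators, with (A1′) in place of (A1). For $N=2$ the hypothesis is strictly weaker. For example, it allows $\varphi_X(t)=(1-|t|)_+$ with normal errors.

(ii) *Identifiability.* If $(f_n,g_n)$ does not depend on $n$, neither does the shift $c_n$ constructed in the proof of Lemma 2.1. Thus, under (A1′), $P_Z$ determines $P_X$ and $P_\varepsilon$ up to opposite shifts. The identifiability lemma of [16] is therefore a by-product.

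## 3. Proofs

Besides the strong law of large numbers, we use two textbook results on probability measures $Q_n,Q$ on $\mathbb R^m$; see Kallenberg [11, Chapters 4 and 5].

* *Lévy's continuity theorem.* $Q_n\Rightarrow Q$ is equivalent to pointwise convergence, and also to locally uniform convergence, of the characteristic functions to that of $Q$.
* *The portmanteau theorem.* If $Q_n\Rightarrow Q$, then $\limsup Q_n(F)\le Q(F)$ for closed $F$, and $\int w\,dQ\le\liminf\int w\,dQ_n$ for continuous $w$ bounded from below (Fatou's lemma).

We also need two routine variants of the continuity theorem, whose proof we include.

**Lemma 3.1.** *Let $\varphi_n,\varphi$ be characteristic functions on $\mathbb R^m$ and $e_n=|\varphi_n-\varphi|$. Then $e_n\to0$ everywhere if either* (a) *$\int_Be_n\to0$ for every ball $B$, or* (b) *$e_n\to0$ on a dense open set $D$ containing $0$.*

**Proof.** By the Cauchy–Schwarz inequality, every characteristic function $\chi$ satisfies $|\chi(\omega+h)-\chi(\omega)|^2\le2|1-\chi(h)|$. Applying this to $\varphi_n$ and $\varphi$ gives

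$$e_n(\omega)\le e_n(\omega+h)+\sqrt{2e_n(h)}+2\sqrt{2|1-\varphi(h)|}.$$

The last term is as small as we please for $h$ in a small ball $B$ about $0$. In case (a), average over $h\in B$. In case (b), take $B\subset D$ and choose $h\in B$ with $\omega+h\in D$. Either way the first two terms tend to zero. □

**Proof of Lemma 2.1.** Write (2.1) as $\psi_n(s,t)\to\psi(s,t)$. These are bivariate characteristic functions, so the convergence is locally uniform. Choose $a>0$ such that $\psi(\cdot,0)=\varphi_X\varphi_\varepsilon$ has no zero in $[-a,a]$. After discarding finitely many $n$, the same holds for $\psi_n(\cdot,0)=f_ng_n$.

On the symmetric open set $U\supset[-a,a]$ put $u_n=g_n/\varphi_\varepsilon$, so that $u_n(0)=1$ and $u_n(-t)=\overline{u_n(t)}$. For $s,t\in U$ with $|s+t|\le a$,

$$\frac{u_n(s)u_n(t)}{u_n(s+t)}=\frac{\psi_n(s,t)}{\psi(s,t)}\cdot\frac{\psi(s+t,0)}{\psi_n(s+t,0)}\longrightarrow1. \tag{3.1}$$

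Taking $t=-s$ shows that $|u_n|\to1$ on $U$.

Let $\theta_n$ be the continuous argument of $u_n$ on $[0,a]$ with $\theta_n(0)=0$, and set $c_n=-\theta_n(a)/a$. Replacing $f_n(t)$ and $g_n(t)$ by $e^{-ic_nt}f_n(t)$ and $e^{ic_nt}g_n(t)$ leaves $\psi_n$ unchanged. We may therefore assume that $\theta_n(a)=0$, and must show that $f_n\to\varphi_X$ and $g_n\to\varphi_\varepsilon$.

The convergence in (3.1) is uniform on the triangle $T=\{s,t\ge0,\ s+t\le a\}$, so for large $n$ its left side has positive real part there. Since $T$ is connected, the principal argument of the left side is then $\theta_n(s)+\theta_n(t)-\theta_n(s+t)$. Hence

$$\gamma_n:=\max_T|\theta_n(s)+\theta_n(t)-\theta_n(s+t)|\to0. \tag{3.2}$$

Let $M_n=\max_{[0,a]}|\theta_n|$. For $0\le t\le a/2$, the points $(t,t)$ and $(t,a-t)$ of $T$ give

$$|\theta_n(t)|\le\tfrac12(M_n+\gamma_n),\qquad|\theta_n(a-t)|\le|\theta_n(t)|+\gamma_n.$$

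Thus $M_n\le\frac12(M_n+\gamma_n)+\gamma_n$, that is,

$$M_n\le3\gamma_n. \tag{3.3}$$

It follows that $u_n\to1$ on $[0,a]$ and, by conjugation, on $[-a,a]$.

Now let $s,t\in U$ with $|s-t|\le a$. By (3.1) at $(s,-t)$ we have $u_n(s)\overline{u_n(t)}\to1$, so $u_n(t)\to1$ implies $u_n(s)\to1$. Since $U$ is dense, each of its points can be reached from $0$ by finitely many such steps. Therefore $g_n\to\varphi_\varepsilon$ on $U$, and then $f_n=\psi_n(\cdot,0)/g_n\to\varphi_X$ on $U$. Lemma 3.1(b) extends both limits to $\mathbb R$. □

**Proof of Theorem 2.1.** We let the argument cover the two settings of Theorem 2.2 as well.

For each $\omega$, the strong law gives $\widehat\varphi_{Z,n}(\omega)\to\varphi_Z(\omega)$ almost surely. By Fubini's theorem and dominated convergence,

$$r_n:=\int|\widehat\varphi_{Z,n}-\varphi_Z|\,K\,d\omega\to0\qquad\text{almost surely.}$$

Under (A2)(ii), the strong law also gives $\widehat\mu_n\to\mu$ almost surely. Fix a realization of the data for which these limits hold. The rest of the argument is deterministic.

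Put $\lambda_n=\widehat\mu_n/\mu$ if $\Psi_n=\Phi_n^{(ii)}$ and $\mu>0$, and $\lambda_n=1$ otherwise. Then $\varphi_\varepsilon(\lambda_n\,\cdot)\in\Psi_n$ and $\lambda_n\to1$. By (2.2), the triangle inequality and dominated convergence,

$$\rho(\widehat\varphi_{X,n},\widehat\varphi_{\varepsilon,n};\varphi_Z)\le\rho\big(\varphi_X,\varphi_\varepsilon(\lambda_n\,\cdot);\varphi_Z\big)+2r_n+\delta_n\to0. \tag{3.4}$$

Since $K$ is bounded away from zero on every ball, Lemma 3.1(a) shows that the characteristic function of $\widehat P_{Z,n}$ converges to $\varphi_Z$ everywhere. This proves (i).

Setting $\omega_j=0$ for $j>2$ gives (2.1) for $f_n=\widehat\varphi_{X,n}$ and $g_n=\widehat\varphi_{\varepsilon,n}$. Under (A1′), Lemma 2.1 and the translation invariance of $d$ yield numbers $c_n$ with

$$d(\widehat P_{X,n},P_{X+c_n})+d(\widehat P_{\varepsilon,n},P_{\varepsilon-c_n})\to0. \tag{3.5}$$

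This proves (ii). □

**Proof of Theorem 2.2.** Keep the realization fixed. By (3.5), it suffices to show that $c_n\to0$. Let $\varepsilon\sim P_\varepsilon$, and let $\eta_n$ be an auxiliary variable with $\eta_n-c_n\sim\widehat P_{\varepsilon,n}$. Then $\eta_n\Rightarrow\varepsilon$.

(i) Here $c_n$ is a median of $\eta_n$. Let $r>0$. By (A2)(i) and the portmanteau theorem, both $P(\eta_n\le-r)$ and $P(\eta_n\ge r)$ are eventually less than $\frac12$. This forces $|c_n|<r$.

(ii) Here $E\eta_n=c_n$ and $E|\eta_n-\eta_n'|\le\widehat\mu_n$. Consider the two continuous functions

$$w_\pm(x,y)=|x-y|\pm\frac{x}{1+|y|}.$$

Both are at least $-1$, because $|x|\le|x-y|+|y|$. Put $b_n=E(1+|\eta_n|)^{-1}$, so that $b_n\to E(1+|\varepsilon|)^{-1}>0$. Since $(\eta_n,\eta_n')\Rightarrow(\varepsilon,\varepsilon')$ and $E\varepsilon=0$, Fatou's lemma and independence give

$$\mu=Ew_\pm(\varepsilon,\varepsilon')\le\liminf_{n\to\infty}Ew_\pm(\eta_n,\eta_n')\le\mu+\liminf_{n\to\infty}(\pm c_nb_n).$$

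As this holds for both signs, $c_nb_n\to0$. Hence $c_n\to0$. □
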